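# How Much Can Trajectory Reuse Accelerate Policy Optimization? A Sharp Threshold at Four Parameters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When experiments on a stochastic process are costly, policy optimization methods reuse old trajectories through likelihood ratios. The hope is to reach an $\epsilon$-stationary policy with about $\epsilon^{-2}$ trajectories, the price of a single gradient estimate, instead of the $\epsilon^{-3}$ used by recursive variance reduction. Existing guarantees of this kind require likelihood ratios of uniformly bounded variance, which fails even for Gaussian policies. We determine when the fast rate is possible without this condition. For smooth policy classes with $d$ parameters, $\tilde O(\epsilon^{-2})$ trajectories suffice to find an $\epsilon$-stationary policy, essentially no worse than the initial one, **if and only if $d\le4$**. For every fixed $d\ge13$, the optimal number is $\tilde\Theta(\epsilon^{-3})$, so reuse cannot improve the exponent at all. The upper bound comes from a multiscale search over likelihood ratio metamodels. The lower bounds use a one-step problem with a standard Gaussian policy, and they hold for every algorithm, with fully observed trajectories and unlimited computation.

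**Keywords** Policy gradient · Green simulation · Experience replay · Likelihood ratio · Sample complexity · Local search

## 1 Introduction

In applications such as biomanufacturing, one trajectory of the controlled process is one production batch. The cost of learning a control policy is then dominated by the number of trajectories, and it pays to extract as much as possible from each one. Likelihood ratios make this possible, because they turn a trajectory generated by one policy into evidence about other policies.

Zheng, Xie and Feng (2021) built their green simulation assisted policy gradient method on this idea. Their bound on the mean squared gradient after $K$ iterations ranges from $K^{-1/2}$ to $(\ln K)/K$, according to how fast the set of reusable trajectories grows. That growth rate enters as a hypothesis. At the fast end, finding a stationary policy would cost little more than checking one. Montenegro et al. (2026) reached this rate with a different estimator, assuming uniformly bounded likelihood ratio variance.

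That assumption makes every trajectory informative about every policy. For unit-variance Gaussian policies with means $\theta$ and $\theta'$, however, the variance of the ratio is $e^{\|\theta-\theta'\|^2}-1$. A trajectory then informs only a neighborhood, and an optimizer that keeps moving leaves its data behind. We ask what the best possible use of the data achieves in this situation.

The answer depends on the number $d$ of policy parameters. Up to logarithmic factors, the optimal number of trajectories is bounded by the following powers of $1/\epsilon$.

| Parameters | Lower bound exponent | Upper bound exponent |
|---|---|---|
| $1\le d\le4$ | $2$ | $2$ |
| $d=5$ | $2.09$ | $5/2$ |
| $6\le d\le12$ | $4(d-1)/(d+3)$ | $3$ |
| $d\ge13$ | $3$ | $3$ |

Our contributions are the following.

- We give an algorithm that uses $\tilde O(\epsilon^{-2}+\epsilon^{-d/2})$ trajectories. It needs no global bound on likelihood ratios, no bounded parameter set, and no concavity.
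- We prove that no algorithm attains the exponent $2$ once $d\ge5$. This locates the threshold exactly.
- We prove an $\tilde\Omega(\epsilon^{-3})$ lower bound in the ordinary model of interaction with a Markov decision process, in fixed dimension. Thirteen parameters suffice. Twenty-six suffice if any stationary point is accepted, however low its reward.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 builds the local metamodel, and Section 5 presents the search algorithm. Section 6 gives the lower bounds, and Section 7 concludes. All proofs are in the appendices.

## 2 Literature Review

Green simulation reuses past outputs through likelihood ratio metamodels (Feng and Staum 2017, Dong et al. 2018). Inside an optimization loop, the iterates depend on the reused data, which biases the estimators (Eckman and Feng 2018). Liu and Zhou (2020), Lin et al. (2025) and Zheng et al. (2026) study convergence under such reuse. In our normalization, Montenegro et al. (2026) obtain $\tilde O(\epsilon^{-2})$ trajectories under bounded importance weight variance. Our results show that this rate survives the removal of their assumption exactly when $d\le4$.

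Variance reduced policy gradient began with Papini et al. (2018), and the $O(\epsilon^{-3})$ rate was reached by Shen et al. (2019) and Xu et al. (2020). Paczolay et al. (2026) obtain it by defensive importance sampling, without any assumption on the weights. They prove a matching lower bound in a model that hides states and actions, and note that it does not directly apply when trajectories are observed. The $\Omega(\epsilon^{-3})$ bound of Arjevani et al. (2023) counts calls to a stochastic gradient oracle, in a dimension that grows polynomially with $1/\epsilon$. Neither lower bound covers an algorithm that reweights stored trajectories at will.

With exact function and gradient values, stationary points in fixed dimension have been studied by Vavasis (1993), Bubeck and Mikulincer (2020), Hollender and Zampetakis (2023), and in arXiv:2612.42959. The discrete counterpart is local search on grids (Aldous 1983, Aaronson 2006, Zhang 2009). We borrow three devices from this literature: Aldous's random warm start, ridges along hidden paths, and periodic hard instances, which Hollender and Zampetakis use in the plane. Our distance penalty is in the spirit of Ekeland (1974), and our change of measure is of the kind used for bandits (Kaufmann et al. 2016).

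Noise changes the problem because a coarse evaluation is far cheaper than a fine one. The new ingredients here are a recursion that exploits this difference and a system of nested terraces that prevents an algorithm from exploiting it.

## 3 Policy Optimization with Costly Experiments

### 3.1 Stochastic Process Control

Consider a Markov decision process with horizon $H$ and a policy $\pi_\theta$, $\theta\in\mathbb R^d$. A trajectory $\tau$ has density $q(\tau;\theta)h(\tau)$, where

$$q(\tau;\theta)=\prod_{t=1}^H\pi_\theta(a_t\mid s_t),\qquad h(\tau)=p(s_1)\prod_{t=1}^Hp(s_{t+1}\mid s_t,a_t).$$

The policy factor $q$ is known and the process factor $h$ is unknown. The objective is the expected total reward $\mu(\theta)=\mathbb E_\theta[R(\tau)]$. We make two assumptions.

**A.1** (Bounded reward) $0\le R(\tau)\le1$.

**A.2** (Smooth policy) For every $\tau$, the function $q(\tau;\cdot)$ is positive and twice continuously differentiable, and $\|\nabla^2\ln q(\tau;\theta)\|_{\rm op}\le1$.

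If $\|\nabla^2\ln\pi_\theta\|_{\rm op}\le B$, then A.2 holds after rescaling $\theta$, which replaces $\epsilon$ below by $\epsilon/\sqrt{HB}$. This covers linear softmax policies and fixed-variance linear Gaussian policies with bounded features.

### 3.2 Trajectory Complexity

Let $\theta=0$ be the initial policy. We call $\theta$ an **$\epsilon$-solution** if

$$\|\nabla\mu(\theta)\|\le\epsilon\qquad\text{and}\qquad\mu(\theta)\ge\mu(0)-\epsilon.\tag{1}$$

The second condition excludes policies that are stationary only because they lie on a plateau of low reward. Theorem 3 treats the problem without it.

An algorithm chooses policies adaptively, observes complete trajectories and rewards, and may compute anything from them. Let $N_d(\epsilon)$ be the smallest $N$ with the following property: for every $d$-parameter policy class satisfying A.2, some algorithm uses at most $N$ trajectories and returns an $\epsilon$-solution with probability at least $2/3$ on every process satisfying A.1.

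Throughout, $d$ is fixed and $\epsilon$ is sufficiently small. Constants depend only on $d$, and tildes hide powers of $\ln(1/\epsilon)$.

## 4 Likelihood Ratio Metamodel

Write $\ell_\theta(\tau)=\nabla\ln q(\tau;\theta)$. For a trajectory generated at parameter $z$, the quantities

$$\frac{q(\tau;\theta)}{q(\tau;z)}R(\tau)\qquad\text{and}\qquad\frac{q(\tau;\theta)}{q(\tau;z)}R(\tau)\ell_\theta(\tau)\tag{2}$$

are unbiased for $\mu(\theta)$ and $\nabla\mu(\theta)$. One batch can therefore be reused for a whole neighborhood of policies. The following standard lemma makes this precise; see Appendix A for the proof.

**Lemma 1.** *Let $\delta,\beta\in(0,1/2]$. From $O(\delta^{-2}\ln(1/(\delta\beta)))$ trajectories generated at $z$, one can compute estimates of $\mu$ and $\nabla\mu$ that, with probability at least $1-\beta$, both have error at most $\delta$ everywhere on $z+[-2,2]^d$.*

Since the guarantee is uniform, it also holds at policies selected from the same data.

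## 5 Green Simulation Assisted Multiscale Search

### 5.1 Reduction to Noisy Local Search

For $z\in\mathbb Z^d$, define

$$M(z)=\max\{\mu(\theta):\theta\in z+[-\tfrac12,\tfrac12]^d\}.$$

By Lemma 1, evaluating $M(z)$ to accuracy $\delta$ costs about $\delta^{-2}$ trajectories. Two lattice points are *neighbors* if their $\ell_\infty$ distance is one. For $V\subseteq\mathbb Z^d$ and $f:V\to\mathbb R$, a point $y\in V$ is a *$b$-peak* of $(V,f)$ if $f(y')\le f(y)+b$ for all its neighbors $y'\in V$. An $(\epsilon/8)$-peak of $M$ has an $(\epsilon/2)$-stationary policy nearby, so it is enough to find such a peak.

The threshold comes from the following count. Climbing across $k$ cells gains about $k\epsilon$ in reward, so accuracy of order $k\epsilon$ is adequate at that scale. We will show that about $k^{d/2}$ such evaluations suffice. Their total cost is $k^{d/2-2}\epsilon^{-2}$, which does not grow with $k$ when $d\le4$.

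### 5.2 Multiscale Search Algorithm

The algorithm uses a cautious selection rule for a function $g$. The rule $\mathrm{Select}(x,A)$ evaluates $g$ at $x$ and on the finite set $A$ to accuracy $\delta$. It returns the point with the largest estimate if this exceeds the estimate at $x$ by more than $2\delta$, and returns $x$ otherwise. Its output $y$ satisfies

$$g(y)\ge g(x),\qquad g(y)\ge\max_Ag-4\delta.\tag{3}$$

**Algorithm 1: $\mathrm{Climb}_j(V,f,x)$**

**Input:** a level $j\ge0$, a known set $V\subseteq\mathbb Z^d$, a function $f$ on $V$, and $x\in V$.

**Initialize** $k=2^j$, $\delta=k/20$, $Q=\{z\in\mathbb Z^d:\|z-x\|_\infty<k\}$ and $g(z)=f(z)-\|z-x\|_\infty$. This call evaluates only $g$, to accuracy $\delta$.

If $j=0$, apply Select to $x$ and its neighbors in $V$, obtaining $y$. Return (up, $y$) if $y\ne x$, and (peak, $x$) otherwise. If $j\ge1$, proceed as follows.

1. Draw $\lceil k^{d/2}\rceil$ independent uniform points of $Q$. Let $A$ be those in $V$, and set $x_1=\mathrm{Select}(x,A)$.
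2. Run $\mathrm{Climb}_{j-1}(V,g,x_1)$ and call its point $x_2$. If it reports a peak, return (peak, $x_2$).
3. Evaluate $x_2$ and set $U=\{x_2\}$. While $U\subseteq Q$ and some point $z\in V$ adjacent to $U$ has not been evaluated in this step, evaluate it. Add it to $U$ if $\hat g(z)\ge\hat g(x_2)-2\delta$.
4. If $U$ contains a point $y\notin Q$, return (up, $y$).
5. Set $x_3=\mathrm{Select}(x_2,U)$ and return the output of $\mathrm{Climb}_{j-1}(U,g,x_3)$.

After Step 1, few points of $Q$ are much higher than $x_1$. Step 2 enters this small set, and Step 3 explores it at coarse accuracy. If the exploration does not leave $Q$, it has enclosed a peak.

### 5.3 Convergence Analysis

The next two results are proved in Appendices B and C.

**Proposition 1.** *Suppose all evaluations have their stated accuracy. Then $\mathrm{Climb}_j(V,f,x)$ returns a point $y\in V$, and the following hold.*

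*(a) If it reports up, then $f(y)\ge f(x)+2^j$. If it reports peak, then $f(y)\ge f(x)$ and $y$ is a $(j+2)$-peak of $(V,f)$.*

*(b) The recursion contains at most $j-i+1$ calls of level $i$.*

*(c) For $\beta\le1/2$, each call of level $i$ makes $O(2^{id/2}\ln(1/\beta))$ evaluations of its own, except with probability $\beta$.*

**Theorem 1.** *Under A.1 and A.2,*

$$N_d(\epsilon)=\tilde O\big(\min\{\epsilon^{-2}+\epsilon^{-d/2},\ \epsilon^{-3}\}\big).$$

## 6 Limits of Trajectory Reuse

### 6.1 Lower Bounds

Set $\alpha_d=2$ for $d\le4$, $\alpha_5=2.09$, and $\alpha_d=\min\{3,\,4(d-1)/(d+3)\}$ for $d\ge6$.

**Theorem 2.** *For every $d$, $N_d(\epsilon)=\tilde\Omega(\epsilon^{-\alpha_d})$. This holds for $H=1$, binary rewards and the policy $a\sim\mathcal N(\theta,I)$, even if the algorithm may choose its actions directly.*

**Theorem 3.** *Let $d\ge5$. In the same setting with at least $2d$ parameters, $\tilde\Omega(\epsilon^{-\alpha_d})$ trajectories are needed to find, with probability $2/3$, any $\theta$ with $\|\nabla\mu(\theta)\|\le\epsilon$.*

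Theorems 1 and 2 give the table in Section 1. Theorem 3 applies directly to the criterion of Zheng et al. (2021). With 26 parameters and a fixed number of replications per iteration, no selection rule, weighting scheme or learning rate can guarantee

$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla\mu(\theta_k)\|^2\le CK^{-c}$$

for some $c>2/3$ and a constant $C$ independent of the process. Otherwise a uniformly chosen iterate would contradict Theorem 3, by Markov's inequality.

### 6.2 A Landscape of Nested Terraces

Fix $d\ge5$. Write points as $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, and call the first coordinate *time*.

We place the only stationary region at the top of a thin, rising ridge. A bare ridge would be cheap to follow, since it soon stands far above its surroundings. We therefore raise the surroundings with terraces. A terrace is itself easy to detect, so it must be hidden at a random position on a much wider terrace, and so on.

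**Scales.** Take $(\kappa,\nu)=(0.55,\,0.045)$ if $d=5$, and $(\kappa,\nu)=(\tfrac12,\,\min\{1,(d-5)/8\})$ if $d\ge6$. Put $\rho=\nu/(1-\kappa)+2(1+\nu)$. Substitution gives

$$\kappa(1+\nu)\le1,\qquad\rho\le(d-1)\kappa,\qquad\rho\le d-(d+\nu)\kappa,\qquad\frac{\rho}{1+\nu}\ge\alpha_d.\tag{4}$$

Let $w$ be large, and let $J$ be the largest integer with $w^{\kappa^J}\ge100$. Set $w_j=w^{\kappa^{J-j}}$ for $0\le j\le J$. Then

$$100\le w_0\le10^4,\qquad w_{j-1}=w_j^\kappa\le w_j/10,\qquad J=O(\ln\ln w).$$

Define $L_0=w_0$ and, for $j\ge1$,

$$n_j=\lceil w_j^\nu\rceil,\qquad m_j=n_1\cdots n_j,\qquad\Delta_j=L_{j-1}+2w_j,\qquad L_j=n_j\Delta_j+w_j.$$

Let $T=L_J$.

**Blocks.** A level-$j$ block has an *anchor* $(s,y)$ and is *alive* during $[s,s+L_j]$. If $j\ge1$, it has $n_j$ children of level $j-1$. Child $r$ is anchored at

$$(s+(r-1)\Delta_j,\ y)+\xi,\qquad\xi\text{ uniform on }[w_j,2w_j]\times\{y':\|y'\|\le w_j/4\}.$$

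All offsets $\xi$ are independent. Child $r$ lives inside its *slot* $(s+(r-1)\Delta_j,\ s+r\Delta_j]$.

Start from a level-$J$ root anchored at the origin. The time order of the anchors is then the depth-first order of the blocks. The last anchor $x^*=(t^*,y^*)$ is the *summit*. Let $t\mapsto(t,\gamma(t))$ be the polygonal path through all anchors, with $\gamma=0$ before time $0$ and $\gamma=y^*$ after $t^*$.

**Landscape.** Let $F(x)$ be the maximum of those of the following pieces that are defined at $x$.

- The *floor* $F_0(t,y)=-|t|-\frac12(\|y\|-4t_+)_+$ is defined everywhere.
- The *ridge* $\min\{t,2t^*-t\}+\frac12(10-\|y-\gamma(t)\|)$ is defined where $\|y-\gamma(t)\|\le10$.
- Each level-$j$ block anchored at time $s$ has a *terrace* with value $2s-t$. It is defined where the block is alive and $\|y-\gamma(s)\|\le4\min\{t-s,4w_j\}$.

Appendix D verifies the following facts.

**Lemma 2.** *(a) Blocks of equal level have disjoint lifetimes. The lifetime of a level-$j$ block ends between $w_j$ and $3w_j$ after the last anchor it contains.*

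*(b) A path segment ending at the anchor of a child of a level-$j$ block has duration between $w_j$ and $4w_j$.*

*(c) The function $\gamma$ is 1-Lipschitz. While a level-$j$ block anchored at time $s$ is alive, $\|\gamma(t)-\gamma(s)\|\le\min\{t-s,4w_j\}$.*

*(d) We have $L_j\le7^jw_j^{1+\nu}$, $T\ge w^{1+\nu}$, and $(w_j/w_0)^{\nu/(1-\kappa)}\le m_j\le2^jw_j^{\nu/(1-\kappa)}$.*

*(e) We have $F_0\le F\le F_0+2T+10$ and $F(t,y)\le t+5$.*

### 6.3 Why the Summit Is Costly to Find

Away from the summit there is always a direction of ascent that survives smoothing.

**Lemma 3.** *If $\|x_0-x^*\|>10$, there is a unit vector $v$ such that*

$$F(x+rv)\ge F(x)+r/7\tag{5}$$

*whenever $r\ge0$ and both points lie in the unit ball around $x_0$. Moreover, $v_kx_{0,k}\le0$ for every coordinate with $|x_{0,k}|>T$.*

Call a level-0 block a *stage* if it lies outside the last child of the root. There are at least $m_J/2$ stages. For a stage $i$ anchored at time $t_i$, let $\mathcal F_i$ be generated by the anchors up to and including its own. Let $F^{(i)}$ be the maximum of the floor, the terraces of these anchors, and the ridge restricted to $t\le t_i$. Define

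$$\psi_i(x)=\mathbb E\big[(F(x)-F^{(i)}(x))^2\mid\mathcal F_i\big].$$

This controls what an experiment at $x$ can reveal about the landscape beyond stage $i$. The central estimate says that no experiment reveals much about many stages at once.

**Lemma 4.** *For every realization of the anchors and every $x$, we have $\sum_i\psi_i(x)\le\Psi$, where $\Psi=(\ln w)^{O(1)}$.*

**Proposition 2.** *Suppose each experiment chooses a point $x$ and a $(1/T)$-Lipschitz function $\chi:\mathbb R\to[\frac14,\frac34]$, and observes a Bernoulli variable with mean $\chi(F(x))$. Any adaptive procedure that outputs a point within distance $10$ of $x^*$ with probability at least $2/3$ needs $w^\rho/(\ln w)^{O(1)}$ experiments.*

These three results are proved in Appendices E–G. Appendix H deduces Theorems 2 and 3.

## 7 Conclusion

Without a global bound on likelihood ratios, a stationary policy in the sense of (1) can be found at nearly the cost of one gradient estimate exactly when there are at most four parameters. From thirteen parameters on, no use of historical trajectories improves the worst-case exponent of variance reduced policy gradient. Faster guarantees for large policy classes must therefore use additional structure.

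Our hard processes depend on $\epsilon$, so they do not exclude fast asymptotic rates with process-dependent constants. The constants in our algorithm are exponential in $d$, and we have not tested it numerically. We have not determined the exact exponents for $5\le d\le12$. If the reward condition in (1) is dropped, it also remains open whether the exponent $2$ is attainable for $5\le d\le9$.

# Appendices

## A Proof of Lemma 1

By A.2,

$$|\ln q(\tau;\theta+v)-\ln q(\tau;\theta)-\langle v,\ell_\theta(\tau)\rangle|\le\|v\|^2/2.$$

Likelihood ratios have mean one, so $\mathbb E_\theta e^{\langle v,\ell_\theta\rangle}\le e^{\|v\|^2/2}$. In particular, $\mathbb E_\theta\langle v,\ell_\theta\rangle^2\le\|v\|^2$. These bounds justify differentiation under the integral and give

$$\nabla\mu=\mathbb E_\theta[R\ell_\theta],\qquad\nabla^2\mu=\mathbb E_\theta[R(\ell_\theta\ell_\theta^\top+\nabla^2\ln q)].$$

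Thus $\mu$ is 1-Lipschitz and $\nabla\mu$ is 2-Lipschitz.

Let $\theta=z+v$ with $\|v\|^2\le4d$. Bounding the second difference of $\ln q$ gives

$$q(\tau;\theta)^2/q(\tau;z)\le e^{\|v\|^2}q(\tau;\theta+v).$$

Also $\|\ell_\theta\|\le\|\ell_{\theta+v}\|+\|v\|$. The second moments of the two estimators in (2) therefore sum to at most $e^{4d}(1+10d)$.

Choose a $(\delta/4)$-net of the cube with $O(\delta^{-d})$ points. Split the trajectories into $O(\ln(1/(\delta\beta)))$ groups of size $O(\delta^{-2})$. At each net point, take the coordinatewise median of the group averages of (2). By Chebyshev's inequality, Hoeffding's inequality and a union bound, all coordinate errors are at most $\delta/(2\sqrt d)$ with probability at least $1-\beta$. Extending the estimates from the nearest net point adds error at most $\delta/2$. ∎

## B Proof of Proposition 1

**(a)** Note that $g(x)=f(x)$ and $g\le f$, and that $f-g$ changes by at most one between neighbors.

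For $j=0$, (3) shows that an output $y\ne x$ has $f(y)=g(y)+1\ge f(x)+1$. If the output is $x$, every neighbor has $f$-value at most $f(x)+1+4\delta\le f(x)+2$.

Let $j\ge1$ and argue by induction. A $(j+1)$-peak $y$ of $(V,g)$ with $g(y)\ge g(x)$ is a $(j+2)$-peak of $(V,f)$ with $f(y)\ge f(x)$. This settles a return in Step 2.

Otherwise $g(x_2)\ge g(x_1)+2^{j-1}=g(x_1)+10\delta$. Every $z\in U$ then satisfies

$$g(z)\ge g(x_2)-4\delta\ge g(x_1)+6\delta,\tag{6}$$

and every point rejected in Step 3 has $g(z)<g(x_2)$. A point returned in Step 4 has $f(y)\ge g(y)+k\ge f(x)+k$, as required.

In Step 5, (3) gives $\max_Ug\le g(x_3)+4\delta$. The recursive call cannot gain $10\delta$, so it returns a $(j+1)$-peak $y$ of $(U,g)$ with $g(y)\ge g(x_3)\ge g(x_2)$. All neighbors of $y$ in $V\setminus U$ were rejected. Hence $y$ is also a $(j+1)$-peak of $(V,g)$.

**(b)** A call that reports up makes at most one recursive call, which also reports up. A call that reports peak makes at most one recursive call of each kind. So each level has at most one peak call, and the number of up calls grows by at most one per level.

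**(c)** The case of level zero is immediate. At a higher level, condition on the input to the call and put $P=\lceil2^dk^{d/2}\ln(1/\beta)\rceil$. If $V\cap Q$ has at least $P$ points, Step 1 misses its $P$ highest points with probability at most

$$\exp\big(-Pk^{d/2}/(2k)^d\big)\le\beta.$$

Outside this event, at most $P$ points of $V\cap Q$ exceed $\max_Ag$. By (3) and (6), all points of $U$ exceed $\max_Ag$. At most one of them lies outside $Q$, so $|U|\le P+1$. Each point has fewer than $3^d$ neighbors, so the call makes $O(P)$ evaluations. ∎

## C Proof of Theorem 1

Let $J$ be the smallest integer with $(J+2)2^{1-J}\le\epsilon/8$, and put $\eta=2^{1-J}$. Then $1/\eta=\tilde O(1/\epsilon)$. Run $\mathrm{Climb}_J(\mathbb Z^d,M/\eta,0)$. Since $0\le M/\eta\le2^{J-1}$, it cannot report up. It therefore returns an $(\epsilon/8)$-peak $z$ of $M$ with $M(z)\ge\mu(0)$.

Every function in the recursion is $M/\eta$ minus known penalties. We implement each evaluation by Lemma 1 with fresh trajectories, at cost $\tilde O(\eta^{-2}4^{-j})$ on level $j$. Before the first failure of an evaluation or of Proposition 1(c), only polynomially many evaluations in $1/\epsilon$ take place. Taking $\beta$ to be a sufficiently high power of $\epsilon$ makes the total failure probability less than $1/10$. Outside this event, the number of trajectories is

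$$\tilde O\Big(\eta^{-2}\sum_{j=0}^J2^{j(d/2-2)}\Big)=\tilde O(\epsilon^{-2}+\epsilon^{-d/2}).$$

We stop if this budget is exceeded.

Alternatively, repeat $\mathrm{Climb}_0$ from the last output until it reports a peak. There are at most $1+1/\eta$ calls, so this finds such a $z$ with $\tilde O(\epsilon^{-3})$ trajectories.

It remains to extract a policy. Let $\theta^*$ attain $M(z)$. The unit ball around $\theta^*$ lies in the cells of $z$ and its neighbors, so $\mu\le\mu(\theta^*)+\epsilon/8$ on that ball. Hence

$$\mu(\theta)-\tfrac\epsilon4\|\theta-\theta^*\|^2$$

attains its maximum over the ball at an interior point $\bar\theta$. This point has $\|\nabla\mu(\bar\theta)\|\le\epsilon/2$ and $\mu(\bar\theta)\ge\mu(0)$.

Apply Lemma 1 at $z$ with $\delta=\epsilon/4$ and $\beta=1/10$. Among points with estimated gradient norm at most $3\epsilon/4$, return one with the largest estimated reward. The point $\bar\theta$ is eligible, so the output satisfies (1). ∎

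## D Proof of Lemma 2

**(a)** Children occupy disjoint slots inside the lifetime of their parent, which gives disjointness. Let $G_j$ be the time from the last anchor of a level-$j$ block to the end of its lifetime. Then $G_0=w_0$. If $G_{j-1}$ refers to the last child, then $G_j-G_{j-1}\in[w_j,2w_j]$. Induction gives $G_j\in[w_j,3w_j]$.

**(b)** For a first child, the duration lies in $[w_j,2w_j]$. For a later child, it lies in $[w_j,\ G_{j-1}+3w_j]\subseteq[w_j,4w_j]$.

**(c)** The $y$-coordinates of all anchors in a level-$j$ block are within $\sum_{i\le j}w_i/4\le w_j/3$ of that of its own anchor. A segment in (b) therefore changes $y$ by at most $2w_j/3$, which proves the Lipschitz bound. Up to the last anchor of the block, $\|\gamma(t)-\gamma(s)\|\le w_j/3$. By (a), this grows by at most $3w_j$ during the rest of the lifetime.

**(d)** The bound on $L_0$ is clear. By induction and (4), $L_{j-1}\le7^{j-1}w_j$. Hence

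$$L_j\le(2\cdot7^{j-1}+5)w_j^{1+\nu}\le7^jw_j^{1+\nu}.$$

Also $T\ge n_Jw_J\ge w^{1+\nu}$. The bounds on $m_j$ follow from $w_i^\nu\le n_i\le2w_i^\nu$ and $w_i^{1-\kappa}=w_i/w_{i-1}$.

**(e)** On a terrace, $\|y\|\le s+4(t-s)\le4t$. So $F_0=-t$ there, and the terrace exceeds it by $2s\le2T$. On the ridge, $\|y\|\le t_++10$, so $F_0\ge-|t|-5$, while the ridge value is at most $2T-|t|+5$. Finally, each piece is at most $t+5$. ∎

## E Proof of Lemma 3

Write $x_0=(t_0,y_0)$ and $b_0=y_0-\gamma(t_0)$, and let $\mathcal U$ be the unit ball around $x_0$. For $(t,y)\in\mathcal U$, the vector $b=y-\gamma(t)$ satisfies $\|b-b_0\|\le2$.

**Case 1: $t_0\le-1$.** On $\mathcal U$, $F$ is $t$ plus a function of $y$. Take $v=(1,0)$.

**Case 2: $t_0>-1$ and $\|b_0\|\le8$.** The ridge is defined throughout $\mathcal U$. All other pieces are at most $\min\{t,2t^*-t\}$, so $F$ equals the ridge there. Since $\|x_0-x^*\|>10$, we have $|t_0-t^*|>1$. Take $v=(\pm1,0)$, pointing toward $t^*$. The ridge increases along $v$ at rate at least $1/2$, because $\gamma$ is 1-Lipschitz.

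**Case 3: $t_0>-1$ and $\|b_0\|>8$.** Consider motion inside $\mathcal U$ with velocity

$$u=(-1,\,-6b_0/\|b_0\|).$$

We show that it never leaves the domain of a piece, and that it increases every piece at rate at least one. Since $\|u\|<7$, this gives (5) for $v=u/\|u\|$. We use the fact that perturbing a vector by at most a quarter of its length turns it by less than $15^\circ$.

*Ridge.* The angle between $b$ and $b_0$ is below $15^\circ$. So $\|b\|$ decreases at rate at least $6\cos15^\circ-1>4$. The domain is preserved, and the value increases at rate at least $-1+4/2=1$.

*Terraces.* The value increases at rate one, and the constraint $t\le s+L_j$ is preserved. Put

$$\phi=\|y-\gamma(s)\|-4\min\{t-s,4w_j\}.$$

At a point where the block is alive and $\phi\ge0$, Lemma 2(c) gives $\|\gamma(t)-\gamma(s)\|\le\|y-\gamma(s)\|/4$. Since $b\ne0$, the vector $y-\gamma(s)$ is nonzero. It is within $15^\circ$ of $b$, hence within $30^\circ$ of $b_0$. At such points $\phi$ decreases at rate at least $6\cos30^\circ-4>0$, so the motion cannot cross into $\{\phi>0\}$. Nor can it leave through $t=s$, where the only point of the terrace has $b=0$.

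*Floor.* For $t>0$, the same angle argument shows that $(\|y\|-4t)_+$ does not increase, while $-|t|$ increases at rate one. For $t\le0$, we have $y=b$ and $F_0=t-\|b\|/2$, and the calculation for the ridge applies.

The final assertion holds in all three cases because $0\le t^*\le T$ and $\|\gamma\|\le T$. ∎

## F Proof of Lemma 4

Fix $x=(t,y)$. If $t\le t_i$, then $\psi_i(x)=0$. Otherwise let $j\ge1$ be the lowest level at which the block containing stage $i$ is alive at time $t$, with $j=J$ if there is none. Call this block $\mathcal B$. Both $j$ and the anchor of $\mathcal B$ are determined by $\mathcal F_i$. By Lemma 2(a), at most $m_j$ stages have a given value of $j$.

**Size of the difference.** The pieces that are present at time $t$ and missing from $F^{(i)}$ are the ridge and terraces of proper descendants of $\mathcal B$. By Lemma 2(c),

$$F(x)\ne F^{(i)}(x)\quad\Longrightarrow\quad\|y-\gamma(t)\|\le20w_{j-1}.\tag{7}$$

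Suppose $j<J$, and let $s$ be the anchor time of $\mathcal B$. Then $t-s\ge w_j$ and $20w_{j-1}\le2w_j$. So any $x$ satisfying the right side of (7) lies on the terrace of $\mathcal B$, where

$$F^{(i)}(x)\ge2s-t\ge t-2L_j.$$

Together with Lemma 2(e), which also covers $j=J$, this gives

$$0\le F(x)-F^{(i)}(x)\le2L_j+10.\tag{8}$$

**Probability of a difference.** We claim that

$$\mathbb P\big(F(x)\ne F^{(i)}(x)\mid\mathcal F_i\big)=O\big(L_{j-1}w_{j-1}^{d-1}w_j^{-d}+w_{j-1}^{1-d}\big).\tag{9}$$

For $j=1$ this is trivial, because $w_0$ is bounded. For $j\ge2$, the lifetime of the child of $\mathcal B$ containing stage $i$ ended before $t$. A difference can arise in three ways.

1. *A later child of $\mathcal B$ is alive at $t$.* The slot containing $t$ determines this child, and its offset is independent of $\mathcal F_i$. Its anchor must have time in $[t-L_{j-1},t]$. By (7) and Lemma 2(c), its $y$-coordinate must be within $24w_{j-1}$ of $y$. This has probability $O(L_{j-1}w_{j-1}^{d-1}w_j^{-d})$.

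2. *No child is alive and $t\le t^*$.* Only the ridge can contribute, so $\|y-\gamma(t)\|\le10$. The time $t$ lies on the segment leaving the last anchor of the most recent child, and the slots leave at most two candidates for this child. For each candidate, the segment ends after stage $i$. Condition on all anchors before that endpoint and on the time of the endpoint. By Lemma 2(a), $t$ is at least $w_{j-1}$ after the start of the segment. By Lemma 2(b), the $y$-coordinate of the endpoint is uniform on a ball whose radius is at least $1/16$ of the duration of the segment. Thus $\gamma(t)$ is uniform on a ball of radius at least $w_{j-1}/16$, and the probability is $O(w_{j-1}^{1-d})$.

3. *No child is alive and $t>t^*$.* Now $\|y-y^*\|\le10$ is required. The vector $y^*$ contains the offset of the last child of the root as an independent summand. The probability is therefore $O(w^{1-d})$.

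This proves (9).

**Summation.** Combining (8), (9) and Lemma 2(d), we obtain for a constant $C$

$$\sum_i\psi_i(x)\le\sum_{j=1}^JC^j\,w_j^{\rho}\Big(w_j^{(d+\nu)\kappa-d}+w_j^{-(d-1)\kappa}\Big).$$

By (4), the right side is at most $2\sum_{j\le J}C^j$. This is $(\ln w)^{O(1)}$ because $J=O(\ln\ln w)$. ∎

## G Proof of Proposition 2

Let $x_1,\dots,x_N$ be the points chosen by the procedure, and let $\mathcal S$ be the event that its output is within $10$ of $x^*$. Put

$$Y_i=\sum_{n=1}^N\psi_i(x_n),\qquad b=T^2/1200.$$

Fix a stage $i$. Consider a reference experiment in which the anchors have the same law but the answers are generated from $F^{(i)}$. In both the true and the reference experiments, stop just before a query that would raise the running sum of $\psi_i$ above $b$. This rule depends only on $\mathcal F_i$ and the transcript, in which we include the procedure's own randomness.

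In the reference experiment, the transcript is independent of the later anchors given $\mathcal F_i$. For $p,p'\in[\frac14,\frac34]$, the Kullback–Leibler divergence between the corresponding Bernoulli laws is at most $6(p-p')^2$. Apply the chain rule to the joint laws of the anchors and the stopped transcript. With sums over the answered queries,

$$\mathrm{KL}(\mathbb P_{\rm ref}\,\|\,\mathbb P)\le\frac6{T^2}\,\mathbb E_{\rm ref}\sum_n\big(F(x_n)-F^{(i)}(x_n)\big)^2=\frac6{T^2}\,\mathbb E_{\rm ref}\sum_n\psi_i(x_n)\le\frac1{200}.$$

By Pinsker's inequality, the two laws are within $1/20$ in total variation.

In the reference experiment, the output is independent of the offset of the last child of the root. It is therefore within $10$ of $x^*$ with probability $O(w^{1-d})\le1/20$. Since a run with $Y_i\le b$ is never stopped,

$$\mathbb P(\mathcal S,\ Y_i\le b)\le1/10.$$

If $\mathbb P(\mathcal S)\ge2/3$, it follows that $\mathbb EY_i\ge b/2$ for every stage. Summing over the stages and applying Lemma 4 gives $N\Psi\ge m_Jb/4$. By Lemma 2(d), $m_JT^2=\Omega(w^\rho)$, which completes the proof. ∎

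## H Proofs of Theorems 2 and 3

Each process below has a single initial state and one action $a\sim\mathcal N(\theta,I)$. It then moves to a success state with reward one or a failure state with reward zero. Thus A.1 and A.2 hold, and it remains to specify the success probability.

**Theorem 2 for $d\le4$.** Use $\frac12+3\epsilon\sin a_1$ or $\frac12+3\epsilon\cos a_1$. The two gradient norms are $3e^{-1/2}\epsilon|\cos\theta_1|$ and $3e^{-1/2}\epsilon|\sin\theta_1|$, and they are never both at most $\epsilon$. A successful algorithm must therefore distinguish the two processes. Each trajectory contributes divergence $O(\epsilon^2)$, so $\Omega(\epsilon^{-2})$ are needed.

**Smoothing.** Now let $d\ge5$ and $\sigma=\ln T$. Suppose that $|\Phi|\le T^2$, and that $\Phi$ satisfies (5) on the unit ball around $x_0=\theta/\sigma$. For a standard Gaussian vector $Z$,

$$\begin{aligned}\big\langle v,\nabla_\theta\,\mathbb E\,\Phi((\theta+Z)/\sigma)\big\rangle&=\mathbb E[\Phi(x_0+Z/\sigma)\langle Z,v\rangle]\\&\ge\frac{\mathbb E[\langle Z,v\rangle^2;\ \|Z\|\le\sigma]}{7\sigma}-T^2\,\mathbb P(\|Z\|>\sigma)^{1/2}\ \ge\ \frac1{8\sigma}.\end{aligned}\tag{10}$$

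For the first inequality, pair $Z$ with its reflection $Z-2\langle Z,v\rangle v$ on $\{\|Z\|\le\sigma\}$, and use Cauchy–Schwarz on the complement. The second holds for large $T$, because the Gaussian tail decays faster than any power of $T$.

Choose $w$ so that $w^{1+\nu}=\epsilon^{-1}\ln^{-C'}(1/\epsilon)$. By Lemma 2(d), a sufficiently large constant $C'$ ensures that

$$\epsilon\,T\ln^2T\to0\quad\text{as }\epsilon\to0.\tag{11}$$

By (4), the bound in Proposition 2 is then $\tilde\Omega(\epsilon^{-\alpha_d})$.

**Theorem 2 for $d\ge5$.** Let $\Phi=\max\{F,-4T\}$, and use the success probability

$$\frac12+\frac{\Phi(a/\sigma)}{16T}.$$

By Lemma 2(e), $|\Phi|\le4T$. So each trajectory is an experiment of the kind allowed in Proposition 2, however its action was chosen. The floor is 4-Lipschitz and vanishes at the origin, which gives $\mu(0)\ge\frac12-o(1)$.

Let $\theta$ be an $\epsilon$-solution, and let $\mathcal U$ be the unit ball around $\theta/\sigma$. Suppose that $F<-4T$ somewhere on $\mathcal U$. Then $F_0\le-4T+8$ throughout $\mathcal U$, and Lemma 2(e) gives $\Phi\le-T$ there. This forces $\mu(\theta)\le\frac12-\frac1{16}+o(1)$, contrary to (1). Hence $\Phi=F$ on $\mathcal U$.

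If $\|\theta/\sigma-x^*\|>10$, then Lemma 3, (10) and (11) give

$$\|\nabla\mu(\theta)\|\ge\frac1{128\,T\ln T}>\epsilon.$$

So every $\epsilon$-solution locates the summit. An algorithm that succeeds on every process also succeeds on the random one, and Proposition 2 applies. ∎

**Theorem 3.** It suffices to treat $2d$ parameters, since the process can ignore any others. Put $P=T+5$. Write each real number as $u=2Pn(u)+\bar u$, with $n(u)\in\mathbb Z$ and $\bar u\in[-P,P)$, and define

$$W(u)=(-1)^{n(u)}\min\{4,\ P-|\bar u|\}.$$

This function is 1-Lipschitz. It is constant where $|\bar u|\le T+1$, and linear with slope $\pm1$ between consecutive plateaus.

For $x\in\mathbb R^{2d}$, set $\varsigma=1$ if at least $d$ of the integers $n(x_k)$ are even, and $\varsigma=-1$ otherwise. Select the first $d$ coordinates with $(-1)^{n(x_k)}=\varsigma$, and let $\tilde x\in[-P,P)^d$ list their values $\bar x_k$. By Lemma 2(e), there is a deterministic bound $\Lambda$ on $|F|$ over $[-P,P]^d$ with $T\le\Lambda=O(T)$. Define

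$$\Phi(x)=4\sigma\Lambda\sum_{k=1}^{2d}W(x_k)+\varsigma F(\tilde x),\qquad\lambda=\frac1{4(32d\sigma+1)\Lambda}.$$

Use the success probability $\frac12+\lambda\Phi(a/\sigma)\in[\frac14,\frac34]$. Each trajectory reads $F$ at one known point through a known $(1/T)$-Lipschitz function, so Proposition 2 applies. Fix $\theta$ and put $x=\theta/\sigma$.

Suppose first that $|\bar x_k|\ge T+2$ for some $k$. Then $W$ is linear on $[x_k-1,x_k+1]$. The first term of $\Phi$ contributes at least $2\lambda\Lambda$ in absolute value to $\partial_k\mu(\theta)$, and the second contributes at most $\lambda\Lambda$. Hence $\|\nabla\mu(\theta)\|\ge\lambda\Lambda>\epsilon$.

Otherwise all the integers $n(x_k)$ are constant on the unit ball around $x$. Suppose that $\|\tilde x-x^*\|>10$. Take the direction $v$ of Lemma 3 in the selected coordinates, and zero in the others. For a selected coordinate with $|\bar x_k|\le T$, the term $\varsigma W(x_k)$ is constant on the ball. For the other selected coordinates, it is nondecreasing along $v$, by the last assertion of Lemma 3. Thus $\varsigma\Phi$ satisfies (5), and (10) and (11) give

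$$\|\nabla\mu(\theta)\|\ge\frac{\lambda}{8\sigma}>\epsilon.$$

Every $\epsilon$-stationary $\theta$ therefore yields a point $\tilde x$ within $10$ of the summit. Proposition 2 completes the proof. ∎
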